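\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}

\title{Universality without independence\\ in bipartite mean field spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the bipartite spin glass with $n$ Ising spins, assuming only that the joint moments of the quenched noise up to order $m$ are those of i.i.d.\ gaussian, or i.i.d.\ $\pm1$, couplings. We prove that the pressure and the ground state energy are asymptotically those of the independent model as soon as $m/n\to\infty$. So is the averaged Boltzmann state if $m\geq Cn\log^2n$. The linear order is optimal: some noises match $cn$ moments exactly and have a larger pressure at low temperature. We show this for every ratio between the parties in the gaussian case, and for sufficiently unbalanced parties in the $\pm1$ case. The Hopfield Model with gaussian moments has the same linear threshold.
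\end{abstract}

\section*{Introduction}

The pressure of a mean field spin glass hardly depends on the law of a single coupling. This was proved for the Sherrington Kirkpatrick (SK) model in \cite{CH,Ch}, and for bipartite models by Genovese \cite{Ge}, who assumes that the couplings are i.i.d.\ and have the first $m$ gaussian moments. Since then the limit of the gaussian bipartite pressure has been identified \cite{CIM}, and the Hopfield Model has been solved for gaussian and for $\pm1$ patterns \cite{CCM,ABC}. In all these works the entries of the noise matrix are independent.

The moment hypothesis of \cite{Ge} makes sense without independence: it says that polynomials of degree at most $m$ in the couplings have their gaussian expectation. We ask for which $m$ this condition \emph{alone} implies universality. For $\pm1$ noise the analogous condition is that any $m$ couplings are independent. Interpolation is of no use here, since one coupling may be a function of the others.

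A system of $n$ spins has of the order of $n^2$ couplings. We show that the number of moments needed for universality at all temperatures is of order $n$. Necessity is proved in general for gaussian moments, and for unbalanced parties in the $\pm1$ case.

Sufficient conditions of this kind are studied in the theory of pseudorandomness \cite{Baz,Raz,DKN,PTF}. A level set of the ground state energy is an intersection of halfspaces, and for such sets the results of \cite{GOWZ,KSV} require an order polynomial in the number of halfspaces, or in the dimension that they span. These are exponential in $n$ and of order $n^2$ respectively, so nothing follows short of the number of couplings.

On the side of necessity, the closest work is that of Bandeira, Kunisky and Wein \cite{BKW}. They plant a spin configuration near the top eigenspace of the SK matrix, and bound a low degree likelihood ratio in $L_2$. We borrow the idea of their planting, but such a bound does not give equality of moments. For related hidden direction models, \cite{DKLP} rules out tests based on the sign of a polynomial whose degree is a small power of the dimension. We need exact equality up to a linear degree.

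The plan of the paper is the following.

Section 1 defines the model and the class of noises. Section 2 contains the statements, and Section 3 their proofs. In Section 4 we treat the Hopfield Model and list the questions that we leave open.

\section{The Structure of the Model and of the Noise}

Let $\sigma\in\{\pm1\}^N$ and $\tau\in\{\pm1\}^K$ be the two parties, and put $n=N+K$, $D=NK$. For an $N\times K$ matrix $x$ we define the partition function, the pressure and the ground state energy by
$$
Z(x)=\sum_{\sigma,\tau}\exp\Big(\beta\sqrt{\tfrac2n}\,\sigma^Tx\tau\Big),\qquad A(x)=\frac1n\log Z(x),\qquad M(x)=\max_{\sigma,\tau}\sigma^Tx\tau .
$$
The Boltzmann state is denoted by $\omega_x$. Clearly
\begin{equation}\label{eq:AM}
0\leq A(x)-\sqrt2\,\beta\,n^{-3/2}M(x)\leq\log2 .
\end{equation}
We identify matrices with vectors, with scalar product $t\cdot x$ and euclidean norm $|x|$, and write $\|x\|$ for the operator norm. The letter $z$ always denotes a standard gaussian variable.

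The \emph{reference noise} $\gamma$ is a matrix with i.i.d.\ entries, either standard gaussian or uniform on $\pm1$. We call the second case \emph{dichotomic}. The norms $\|\cdot\|_q$ refer to the law of $\gamma$. A random matrix $\xi$ \emph{matches $\gamma$ up to order $m$} if
$$
\E P(\xi)=\E P(\gamma)\qquad\text{for every polynomial $P$ on $\R^D$ of degree at most $m$.}
$$
We always take $m\geq4$. In the dichotomic case the condition then means that the entries of $\xi$ are symmetric signs, any $m$ of which are independent.

We treat the two cases together. In the gaussian case we use the euclidean distance on $\R^D$ and put $|t|_*=|t|$. In the dichotomic case we use the distance $D^{-1/2}\sum_{ij}|x_{ij}-y_{ij}|$ on $\{\pm1\}^D$ and put $|t|_*=\sqrt D\max|t_{ij}|$. In both cases $|t|\leq|t|_*$, the function $t\cdot x$ is $|t|_*$-Lipschitz, and $\E e^{t\cdot\gamma}\leq e^{|t|^2/2}$. We recall that a $b$-Lipschitz function $F$ satisfies
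\begin{equation}\label{eq:conc}
\Pb\big(|F(\gamma)-\E F(\gamma)|>v\big)\leq2e^{-v^2/2b^2},
\end{equation}
and that by hypercontractivity \cite{OD} a polynomial of degree at most $k$ satisfies
\begin{equation}\label{eq:hyp}
\|P\|_q\leq(q-1)^{k/2}\|P\|_2\quad(q\geq2),\qquad\|P\|_2\leq3^k\|P\|_1 .
\end{equation}

\section{Results}

The logarithm of $Z$ is Lipschitz with a constant of order $\sqrt n$. Our first tool turns functions into polynomials, and is well behaved with respect to every weight having this property.

\begin{lemma}\label{l:filter}
Let $b>0$ and let $1\leq u\leq k$ be integers with
\begin{equation}\label{eq:cond}
\sqrt k\geq40\,b\log(ek/u).
\end{equation}
In the dichotomic case assume $k\leq D$. There is a linear contraction $\Phi$ of $L_2$, with values in the polynomials of degree at most $k$, such that $\Phi1=1$ and
$$
\|e^{\psi}\,\Phi\,e^{-\psi}-\Phi\|_{L_2\to L_2}\leq Ce^{2u}\frac b{\sqrt k}
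$$
for every $b$-Lipschitz function $\psi$ with $|\psi|\leq k$. The constant $C$ is absolute.
\end{lemma}

From it we obtain universality of the pressure.

\begin{theorem}\label{t:pressure}
For all $\beta>0$ and $q\geq1$ there are $C,c>0$ such that, if $\xi$ matches $\gamma$ up to order $m\geq Cn$, then
$$
\big(\E|A(\xi)-\E A(\gamma)|^q\big)^{1/q}\leq C\Big(\frac1{\sqrt n}+e^{-c\sqrt{m/n}}\Big).
$$
\end{theorem}

Taking $\beta$ large in (\ref{eq:AM}), we also reach zero temperature.

\begin{corollary}
If $\xi$ matches $\gamma$ up to order $m$, with $n\to\infty$ and $m/n\to\infty$, then $A(\xi)-\E A(\gamma)$ and $n^{-3/2}(M(\xi)-\E M(\gamma))$ tend to zero in $L_q$, for all $\beta>0$ and $q<\infty$.
\end{corollary}

With two more logarithms we control the Boltzmann state, and the fluctuations of $\log Z$ down to the scale one, at any temperature.

\begin{theorem}\label{t:gibbs}
For all $\beta>0$ and every integer $r\geq1$ there is $C$ with the following property. If $\xi$ matches $\gamma$ up to order $m\geq Cn\log^2n$, then every function $f$ of $r$ replicas with $|f|\leq1$ satisfies
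$$
\big|\E\,\omega_\xi^{\otimes r}(f)-\E\,\omega_\gamma^{\otimes r}(f)\big|\leq C\sqrt{n/m}.
$$
Moreover, if $\mathcal L$ is an independent standard logistic variable,
$$
\sup_y\big|\Pb(\log Z(\xi)+\mathcal L\leq y)-\Pb(\log Z(\gamma)+\mathcal L\leq y)\big|\leq C\sqrt{n/m}.
$$
\end{theorem}

In particular, the averaged laws of the overlaps in the two models are close in total variation.

For the converse we need to sum an expansion up to a linear order.

\begin{lemma}\label{l:sum}
Let $a,\eta>0$, and let $h$ be a bounded function with $\E z^jh(z)=0$ for $j=0,\dots,5$. Let $\Delta$ be a random symmetric $N\times N$ matrix with $I+\Delta\geq0$. Suppose that there is an event $\Omega$ such that, for all matrices $B$ and all $y>0$,
\begin{equation}\label{eq:Delta}
\Pb(\Omega^c)\leq e^{-aN},\qquad\Pb\big(\Omega,\ B\cdot\Delta>y|B|\big)\leq a^{-1}e^{-aNy^2}.
\end{equation}
Given $\Delta$, let $v$ be centered gaussian with covariance $I+\Delta$, and put $c_S=\E[\prod_{i\in S}h(v_i)\mid\Delta]$. Then there are $\rho_0,c_0>0$, depending only on $a,\eta,h$, such that for large $N$
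$$
\Pb\Big(\sum_{1\leq|S|\leq\rho_0N}|c_S|>\eta\Big)\leq e^{-c_0N}.
$$
\end{lemma}

This allows us to show that the order $n$ in Theorem \ref{t:pressure} cannot be lowered.

\begin{theorem}\label{t:lower}
Let $N/n\to\alpha\in(0,1)$. In the dichotomic case assume $\min(\alpha,1-\alpha)<\alpha_0$, where $\alpha_0>0$ is an absolute constant. There is $c_\alpha>0$ with the following property. For every $\eta>0$ there is $c>0$ such that, for all large $n$, some noise $\xi$ matches $\gamma$ up to order $cn$ and satisfies
$$
\Pb\big(M(\xi)\geq\E M(\gamma)+c_\alpha n^{3/2}\big)\geq1-\eta .
$$
On this event $A(\xi)\geq\E A(\gamma)+\sqrt2\,c_\alpha\beta-\log2$ for every $\beta$.
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{l:filter}]
We write $\Phi$ as a superposition of waves, as in \cite{CGT} and, for the cube, \cite{Ca}. The kernel is a product of the kind used by Ingham \cite{In}.

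Let $U_s$ be the contraction of $L_2$ that multiplies the Hermite (or Walsh) component of degree $j$ by $\cos(s\nu_j)$. Here:
\begin{itemize}
\item in the gaussian case $\nu_j=\sqrt j$, $s\in\R$, and $\lambda$ is the Lebesgue measure;
\item in the dichotomic case $\nu_j=\sqrt D\arcsin\sqrt{j/D}\in[\sqrt j,\pi\sqrt D/2]$, $s\in\ell\mathbb Z$ with $\ell=2/\sqrt D$, and $\lambda$ gives mass $\ell$ to each point of $\ell\mathbb Z$.
\end{itemize}
We have $\E[f\,U_sf']=0$ whenever $f$ and $f'$ are carried by sets at distance larger than $|s|$. In the gaussian case this is the finite speed of propagation for the wave equation of the Ornstein Uhlenbeck operator \cite{CGT,Si}. In the dichotomic case $\cos(\ell\nu_j)=1-2j/D$ is the eigenvalue of the simple random walk on the cube. Hence $U_s$ is the Chebyshev polynomial of degree $|s|/\ell$ in the transition operator, and each step of the walk has length $\ell$.

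Put $v=\min(b|s|,2k)$. For unit vectors $f,f'\in L_2$ consider the entire function $\phi(w)=\E[fe^{w\psi}U_s(e^{-w\psi}f')]$, which is bounded by one on the imaginary axis. Divide $[-k,k]$ into finitely many intervals of length at most $\delta$, and split $f$ and $f'$ according to the value of $\psi$. Only pairs of intervals at distance at most $v$ contribute, so $|\phi(w)|\leq C_\delta e^{(v+2\delta)|w|}$. Thus $\phi$ has exponential type at most $v$, and Bernstein's inequality gives $|\phi^{(j)}(0)|\leq v^j$. Summing the Taylor series at $w=1$,
\begin{equation}\label{eq:wave}
\|e^\psi U_se^{-\psi}-U_s\|\leq e^v-1\leq b|s|e^v .
\end{equation}

Let $\sinc y=\sin y/y$, $a_j=b/\max(j,u)$, and
$$
\kappa(s)=\kappa_0\sinc^4\Big(\frac{\sqrt k\,s}8\Big)\prod_{j=1}^{2k}\sinc^2(a_js),\qquad\Phi=\int\kappa(s)U_s\,\lambda(ds),
$$
with $\kappa_0$ chosen so that $\int_\R\kappa=1$. By (\ref{eq:cond}), $2\sum_ja_j\leq2b(1+\log(2k/u))\leq\sqrt k/10$. Hence the Fourier transform $\hat\kappa$ vanishes outside $[-\sqrt k,\sqrt k]$. Also $\kappa\geq0.4\,\kappa_0$ for $|s|\leq k^{-1/2}$, so that $\kappa_0\leq2\sqrt k$.

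The operator $\Phi$ multiplies the component of degree $j$ by $\hat\kappa(\nu_j)$. In the dichotomic case this follows from Poisson summation, since $\hat\kappa(\nu_j+l\pi\sqrt D)=0$ for integers $l\neq0$. So $\Phi$ is a contraction, it fixes the constants, and it annihilates the degrees above $k$.

Finally we claim that $e^v\prod_j\sinc^2(a_js)\leq4e^{2u+1}$. This is obvious if $v<u$. Otherwise $l=\lfloor v\rfloor$ lies between $u$ and $2k$, and the claim follows from
$$
\prod_{j\leq l}|\sinc(a_js)|\leq\prod_{j\leq l}\frac{\max(j,u)}l=\frac{u^u}{u!}\,\frac{l!}{l^l}\leq e^u2^{1-l}.
$$
Together with (\ref{eq:wave}) this gives
$$
\|e^\psi\Phi e^{-\psi}-\Phi\|\leq Ce^{2u}b\sqrt k\int|s|\sinc^4\Big(\frac{\sqrt k\,s}8\Big)\lambda(ds)\leq C'e^{2u}\frac b{\sqrt k}.
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:pressure}]
In the dichotomic case we may assume $m<D$, since otherwise $\xi$ has the law of $\gamma$ and (\ref{eq:conc}) suffices. We work in a general setting, which will be used again. Let $k=2\lfloor m/8\rfloor$, let $b,u$ satisfy (\ref{eq:cond}), so that $k\geq1600\,b^2$, and let
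\begin{equation}\label{eq:W}
W(x)=\int e^{t\cdot x}p(dt).
\end{equation}
We assume that $p$ is a centered probability measure on the convex hull of a set $T$ of at most $e^{k/2}$ points, all with $|t|_*\leq b$. Put $F=\log W$ and $\bar F=\E F(\gamma)$. Then $F$ is $b$-Lipschitz, and by Jensen's inequality $F\geq0$ and $\bar F\leq b^2/2$.

\emph{Truncation of the exponentials.} Let $e_k$ be the Taylor polynomial of degree $k$ of the exponential. It is positive on $\R$, because $k$ is even. Let $V$ be any average of functions $e^{t\cdot x}$ with $|t|_*\leq b$. We denote by $\tilde V$ the same average of $e_k(t\cdot x)$, and by $\hat V$ the truncation of $V$ to $[e^{-k},e^k]$. By (\ref{eq:hyp}),
$$
\|V-\tilde V\|_4\leq\sum_{j>k}\frac{(2b\sqrt j)^j}{j!}\leq e^{-k},\qquad\|V-\hat V\|_4\leq e^{-k}\|1+V^2\|_4\leq2e^{-k+8b^2}.
$$
Using H\"older's inequality and (\ref{eq:hyp}) again, for $Q$ of degree at most $k$ we get
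\begin{equation}\label{eq:trunc}
\|(\tilde V-\hat V)Q\|_2\leq3e^{-2k/5}\|Q\|_2 .
\end{equation}
Let $Y(x)=\max_{t\in T}|t\cdot x|$ and $\G=\{Y\leq k/10\}$. The matching of moments gives
\begin{equation}\label{eq:G}
\E Y(\xi)^k\leq e^{k/2}(b\sqrt k)^k,\qquad\text{hence}\qquad\Pb(\xi\notin\G)\leq2^{-k}.
\end{equation}
For $x\in\G$ and $t$ in the support of $p$, the numbers $y=\pm t\cdot x$ satisfy
\begin{equation}\label{eq:rel}
|e_k(y)e^{-y}-1|\leq e^{2|y|}\frac{|y|^k}{k!}\leq e^{-k}.
\end{equation}

\emph{Three polynomials.} Lemma \ref{l:filter} with $\psi=\frac12\log\hat V$, together with (\ref{eq:trunc}) and $\hat V\leq V+e^{-k}$, shows that under the reference noise
\begin{equation}\label{eq:key}
\E\big[\tilde V(\Phi f)^2\big]\leq Ce^{4u}\big(\E[Vf^2]+e^{-2k/5}\,\E f^2\big).
\end{equation}
We use this to discard the atypical noises by means of a squared polynomial factor, in the spirit of \cite{Baz,Raz}. Fix $v>0$, let $B=\{|F-\bar F|\leq v\}$, and define
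$$
Q=\Phi\one_B,\qquad Q_t=\Phi\Big(\one_B\frac{e^{t\cdot x}}W\Big),\qquad S=\int e_k(-t\cdot x)\,Q_t^2\,p(dt).
$$
By linearity $\int Q_t\,p(dt)=Q$. Under the reference noise we have
$$
\E(Q-1)^2\leq2e^{-v^2/2b^2},\qquad\E\,\tilde WQ^2\leq Ce^{4u+\bar F+v},\qquad\E S\leq Ce^{4u-\bar F+v}.
$$
The first bound comes from (\ref{eq:conc}), and the second from (\ref{eq:key}) with $V=W$. For the third we apply (\ref{eq:key}) with $V=e^{-t\cdot x}$ and integrate in $t$. Since $W\geq1$, the result is at most $Ce^{4u}(\E[\one_B/W]+e^{-2k/5+2b^2})$, and we use $\bar F\leq b^2/2$.

These three polynomials are nonnegative and have degree at most $3k\leq m$. So the same bounds hold for $\xi$, and Markov's inequality shows that
$$
Q(\xi)\geq\tfrac12,\qquad\tilde W(\xi)Q(\xi)^2\leq e^{4u+\bar F+2v},\qquad S(\xi)\leq e^{4u-\bar F+2v},
$$
except with probability $8e^{-v^2/2b^2}+Ce^{-v}$. On $\G$ we have $W\leq2\tilde W$ by (\ref{eq:rel}), which bounds $W(\xi)$ from above. On $\G$ we also have, by the Cauchy Schwarz inequality,
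$$
Q^2\leq W\int e^{-t\cdot x}Q_t^2\,p(dt)\leq2WS,
$$
which bounds $W(\xi)$ from below. Therefore, for every $v>0$,
\begin{equation}\label{eq:tail}
\Pb\big(\xi\in\G,\ |F(\xi)-\bar F|>4u+2v+3\big)\leq8e^{-v^2/2b^2}+Ce^{-v}.
\end{equation}
Outside $\G$ we use $0\leq F\leq Y$, (\ref{eq:G}) and H\"older's inequality. For $k\geq2q$ we obtain $(\E|F(\xi)-\bar F|^q)^{1/q}\leq C_q(u+b+1)$.

\emph{Conclusion.} Take $W=2^{-n}Z$, so that $p$ is the law of $\beta\sqrt{2/n}\,\sigma\tau^T$ for uniform spins, and
\begin{equation}\label{eq:u}
b=\beta\sqrt n,\qquad u=\big\lceil ek\,e^{-\sqrt k/(40b)}\big\rceil .
\end{equation}
All the assumptions hold if $m\geq Cn$, and $u\leq1+Cne^{-c\sqrt{m/n}}$. Dividing by $n$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gibbs}]
We keep the setting (\ref{eq:W}), now with $u=1$. For $|f(t)|\leq1$ put
$$
W_f=\int f(t)e^{t\cdot x}p(dt),\qquad\tilde W_f=\int f(t)e_k(t\cdot x)\,p(dt),
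$$
and let $Q=\Phi(1/\hat W)$, so that $\|Q\|_2\leq1$. Lemma \ref{l:filter} with $\psi=\log\hat W$, applied to the constant function, gives $\|\hat WQ-1\|_2\leq Cb/\sqrt k$. By (\ref{eq:trunc}),
$$
\|\tilde WQ-1\|_2\leq\eps:=Cb/\sqrt k+3e^{-2k/5}.
$$
Since $e_k>0$, we have $|\tilde W_f|\leq\tilde W$, and hence at every point
$$
\big|\tilde W_f/\tilde W-\tilde W_fQ\big|\leq|1-\tilde WQ| .
$$
The polynomials $\tilde W_fQ$ and $(1-\tilde WQ)^2$ have degree at most $4k\leq m$. So the expectations of $\tilde W_f/\tilde W$ under $\xi$ and under $\gamma$ differ by at most $2\eps$. On $\G$ this ratio is within $2e^{-k}$ of $W_f/W$, by (\ref{eq:rel}). Using (\ref{eq:G}) for both noises,
$$
\Big|\E\frac{W_f}W(\xi)-\E\frac{W_f}W(\gamma)\Big|\leq C\Big(\frac b{\sqrt k}+e^{-2k/5}\Big).
$$

For the first assertion take $W=(2^{-n}Z)^r$, where $t=\beta\sqrt{2/n}\sum_{l\leq r}\sigma^l(\tau^l)^T$, and replace the observable by its conditional expectation given $t$ under the uniform measure.

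For the second take $W=(e^y+Z)/(e^y+2^n)$ and $f=\one_{\{t=0\}}$. Then $W_f/W=e^y/(e^y+Z)$, which is the conditional probability that $\log Z+\mathcal L\leq y$.

In both cases we can take $b=r\beta\sqrt n$, and (\ref{eq:cond}) holds with $u=1$ if $m\geq Cn\log^2n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:sum}]
We start with a weighted form of a classical estimate for weakly correlated gaussian variables \cite{Ta}. There is $C_h\geq1$ such that, for any weights $0<w_i\leq1/2$,
\begin{equation}\label{eq:prod}
\big\|(\Delta_{ij}/w_iw_j)_{i,j\in S}\big\|\leq1\quad\Longrightarrow\quad|c_S|\leq\prod_{i\in S}C_hw_i^6 .
\end{equation}
Indeed, call $\Delta'$ the rescaled matrix, and let $v'$ be centered gaussian with covariance $I+\Delta'$. We can realize $v_i=w_iv_i'+\sqrt{1-w_i^2}\,z_i$ with independent $z_i$. Expand $h=\sum_{l\geq6}h_lH_l$ in orthonormal Hermite polynomials. By the Cauchy Schwarz inequality and Mehler's formula,
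$$
\big|\E h(wy+\sqrt{1-w^2}z)\big|=\Big|\sum_{l\geq6}w^lh_lH_l(y)\Big|\leq(2w)^6\|h\|_\infty\Big(\sum_l4^{-l}H_l(y)^2\Big)^{1/2}\leq Cw^6e^{y^2/10}.
$$
As $I+\Delta'\leq2I$, we have $\E e^{|v'|^2/10}\leq(5/3)^{|S|/2}$, and (\ref{eq:prod}) follows.

Since only an exponentially small probability may be discarded, we must allow for a few strongly correlated coordinates. They will receive larger weights.

Fix a small $\eps>0$, and let $r\leq\rho_0N$ and $L\leq2N/r$. Suppose that there are sets $I_l,J_l$, $l\leq L$, of size at most $r$, with the $J_l$ disjoint, such that
\begin{equation}\label{eq:bad}
\|\Delta_{I_l,J_l}\|>2\eps L^{-2/5}\qquad\text{for all }l\leq L .
\end{equation}
Take $1/4$-nets of the unit spheres of $\R^{I_l}$ and $\R^{J_l}$, of size at most $9^r$. They contain points with $x_l^T\Delta y_l>\eps L^{-2/5}$. The $y_l$ are orthonormal, so $B=\sum_lx_ly_l^T$ has $|B|=\sqrt L$, and $B\cdot\Delta>\eps L^{1/10}|B|$. The logarithm of the number of possible $B$ is at most
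$$
2Lr\log\frac{9eN}r\leq4NL^{1/5}\Big(\frac rN\Big)^{1/5}\log\frac{9eN}r\leq\frac12a\eps^2NL^{1/5},
$$
if $\rho_0$ is small. By (\ref{eq:Delta}) and a union bound, (\ref{eq:bad}) occurs for no $r$ and $L$, except with probability $e^{-c_0N}$. We work on this event.

Fix $r$. We partition the coordinates into sets $J_1,J_2,\dots$ of size $r$, the last one possibly smaller. At each step $J_l$ is chosen among the remaining coordinates so as to maximize $\delta_l=\max_{|I|\leq r}\|\Delta_{I,J_l}\|$. The sequence $\delta_l$ is nonincreasing, so $\delta_l\leq2\eps l^{-2/5}$. Put
$$
E_j=\bigcup_{2^j\leq l<2^{j+1}}J_l,\qquad w_i^2=30\,\eps\,2^{-2j/5}\quad\text{for }i\in E_j .
$$
Let $|S|=r$ and $j\leq j'$. By construction, the block of $\Delta$ indexed by $S\cap E_j$ and $S\cap E_{j'}$ has norm at most $\delta_{2^{j'}}$. After rescaling by the weights, its norm is at most $\frac1{15}2^{-(j'-j)/5}$. Since $\sum_{j\in\mathbb Z}2^{-|j|/5}<15$, Schur's test shows that (\ref{eq:prod}) applies. Moreover
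$$
\sum_iw_i^6\leq(30\eps)^3r\sum_{j\geq0}2^{-j/5}\leq8(30\eps)^3r .
$$
Therefore
$$
\sum_{|S|=r}|c_S|\leq\frac1{r!}\Big(C_h\sum_iw_i^6\Big)^r\leq\big(8eC_h(30\eps)^3\big)^r,
$$
and the sum over $r\geq1$ is at most $\eta$ if $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
We tilt the reference noise so as to raise its ground state energy, and then correct the moments. The parameters are chosen in this order: $\eps$, depending only on $\alpha$; then $\delta$, depending also on $\eta<1/4$; then $c$. We put $m=2\lceil cn\rceil$. In the dichotomic case we assume $K\leq N$, by symmetry.

\emph{Step 1: the energy of the reference noise.} In the gaussian case we use Slepian's inequality inside an exponential moment, as in \cite{St}. Let $z',z''$ be independent standard gaussian vectors. The processes $\sigma^T\gamma\tau+\sqrt{NK}z$ and $\sqrt K\sigma\cdot z'+\sqrt N\tau\cdot z''$ have equal variances, and their covariances differ by $(N-\sigma\cdot\sigma')(K-\tau\cdot\tau')\geq0$. Put $\Gamma=\sqrt{2/\pi}\sqrt{NK}(\sqrt N+\sqrt K)$. For $0<\lambda\leq n^{-1/2}$ we get
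\begin{align*}
\lambda\E M(\gamma)+\tfrac12\lambda^2NK&\leq N\log\E e^{\lambda\sqrt K|z|}+K\log\E e^{\lambda\sqrt N|z|}\\
&=\lambda\Gamma+(1-2/\pi)\lambda^2NK+O(\lambda^3n^{5/2}).
\end{align*}
Since $1-2/\pi<1/2$, taking $\lambda\sqrt n$ to be a small constant gives
\begin{equation}\label{eq:refg}
\E M(\gamma)\leq(1-\eps_\alpha)\Gamma,\qquad\eps_\alpha>0 .
\end{equation}
In the dichotomic case, for fixed $\tau$ the function $\sum_i|(x\tau)_i|$ is $\sqrt D$-Lipschitz. The central limit theorem, (\ref{eq:conc}) and a union bound over $\tau$ give
\begin{equation}\label{eq:refd}
\E M(\gamma)\leq\big(\sqrt{2/\pi}+C\sqrt{K/N}+o(1)\big)N\sqrt K .
\end{equation}

\emph{Step 2: an almost dichotomic variable with five gaussian moments.} For small $\eps'>0$ let $\zeta_0$ be symmetric, with $\zeta_0^2\in\{1-\eps',1+2/\eps'\}$ and $\E\zeta_0^2=1$. Then $\E\zeta_0^4=3$ and $\E(|\zeta_0|-1)^2\leq\E|\zeta_0^2-1|\leq2\eps'$. Put $\zeta=\sqrt{1-\eps'}\,\zeta_0+\sqrt{\eps'}z$, with $\eps'$ so small that
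$$
\E(|\zeta|-1)^2<\eps^2 .
$$
The density of $\zeta$ with respect to the standard gaussian law is $1+h$, where $h$ is bounded, continuous, and as in Lemma \ref{l:sum}. Let $h_*=\max(1,\|h\|_\infty)$. The use of such a law along a hidden direction comes from \cite{DKS}.

\emph{Step 3: the hidden vector.} Let $X$ be a standard gaussian $N\times K$ matrix, and realize $\gamma$ as $X$ or as $\sign X$, entry by entry. We construct a random vector $G\in\R^N$ and a random number $s>0$ with the following properties. The constant $a>0$ will not depend on $\delta$ or $m$.
\begin{enumerate}
\item[(i)] Given $X$, the vector $sG$ is centered gaussian with covariance $I+\Delta$, where $\Delta=\Delta(X)$ satisfies (\ref{eq:Delta}).
\item[(ii)] The variable $s$ is independent of $(X,G)$. If $\delta\leq1/4$ and $m\leq\delta N/10$, then $\Pb(|s^2-1|>\delta)\leq4e^{-a\delta^2N}$.
\item[(iii)] The vector $G$ has a density $R(y)\leq e^{m|y|^2/2N}$ with respect to the standard gaussian law. If $P$ has degree at most $m$, then $\bar P(y)=R(y)\E[P(\gamma)\mid G=y]$ is a sum of functions of at most $m$ coordinates each.
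\end{enumerate}

\emph{Gaussian case.} By the Marchenko Pastur law \cite{AGZ} there is $\eps_1\in(0,1/2)$ such that, with probability tending to one, the $d=\lfloor\eps_1N\rfloor$ largest singular values of $X$ exceed $(1-\eps)(\sqrt N+\sqrt K)$. Let $\Pi$ project on the corresponding left singular vectors, and let $\theta$ be a uniform unit vector in the range of $\Pi$. Put $G=|G|\theta$, where
$$
|G|^2\sim\chi^2_{N+m},\qquad s^2\sim\frac Nd\,\mathrm{Beta}\Big(\frac d2,\frac{N+m-d}2\Big)
$$
are independent of each other and of $(X,\theta)$.

Then $|sG|^2\sim(N/d)\chi^2_d$, so (i) holds with $\Delta=(N/d)\Pi-I$. To check (\ref{eq:Delta}), note that $B\cdot\Delta$ is a centered, $2(N/d)|B|$-Lipschitz function of a Haar rotation. A centered $1$-Lipschitz function on $SO(N)$ exceeds $y$ with probability at most $2e^{-a_0Ny^2}$, with $a_0$ absolute \cite[Section 4.4]{AGZ}.

Property (ii) follows from the $\chi^2$ tail bounds, since $s^2$ is the ratio of a $\chi^2_d/d$ and a $\chi^2_{N+m}/N$ variable.

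For (iii), $R(y)$ is $|y|^m$ divided by its gaussian mean, which is at least $N^{m/2}$. This gives the bound on $R$. The law of $(X,\theta)$ is invariant under $(X,\theta)\mapsto(OX,O\theta)$, $O\in O(N)$. Hence the functions $\E[P(X)\mid\theta]$ form a finite dimensional invariant space, and on each great circle they are trigonometric polynomials of degree at most $m$. An invariant space is a sum of full spaces of spherical harmonics, and the one of degree $l$ contains $\mathrm{Re}(\theta_1+i\theta_2)^l$. So only degrees $l\leq m$ occur. They are even, because $(X,-\theta)$ has the law of $(X,\theta)$. As $m$ is even too, $\bar P$ is a polynomial of degree at most $m$.

\emph{Dichotomic case.} Let $\theta$ be a uniform unit vector of $\R^K$ and $s^2\sim\chi^2_K/K$, independent of each other and of $X$. Put $G=X\theta$. Then $R=1$, $\Delta=XX^T/K-I$, and (ii) is clear.

On the convex set $\Omega=\{\|X\|\leq3\sqrt N\}$, whose complement has probability at most $e^{-N/2}$, the function $B\cdot\Delta$ is $6\sqrt N|B|/K$-Lipschitz in $X$. It is centered, with variance at most $2|B|^2/K$, so a Lipschitz extension from $\Omega$ has median $O(|B|/\sqrt N)$. Gaussian concentration gives (\ref{eq:Delta}).

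Finally, $\theta$ is independent of $G$. Given both, the rows of $X$ are independent, and the law of the $i$-th row depends only on $\theta$ and $G_i$. A monomial of degree $m$ involves at most $m$ rows, which proves (iii).

\emph{Step 4: the tilt almost preserves the moments.} Define
$$
\Lambda=\one_{\{|s^2-1|\leq\delta\}}\prod_{i=1}^N\big(1+h(sG_i)\big)\geq0 .
$$
We claim that, for large $n$ and all $P$ of degree at most $m$,
\begin{equation}\label{eq:L1}
\big|\E[P(\gamma)\Lambda]-\E P(\gamma)\big|\leq2\eta\|P\|_1 .
\end{equation}
Expand the product as $\sum_S\prod_{i\in S}h(sG_i)$, and split the sum at $|S|=\rho N$, where $\rho=\delta^{5/2}$.

Let first $|S|=r>\rho N$, and fix $s$ with $|s^2-1|\leq\delta$. By (\ref{eq:prod}) in dimension one, $\bar h=\E h(sz)$ satisfies $|\bar h|\leq C_h\delta^3$. Write
$$
\prod_{i\in S}h(sy_i)=\sum_{U\subset S}\bar h^{\,r-|U|}\prod_{i\in U}\big(h(sy_i)-\bar h\big).
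$$
By (iii), the terms with $|U|>m$ are orthogonal to $\bar P$ under the standard gaussian law. Under that law the mean of $|\bar P|$ is at most $\|P\|_1$. Since $\binom Nr\leq(e/\rho)^r$, the large sets contribute at most
\begin{equation}\label{eq:high}
\|P\|_1\,(2h_*\delta^{-3})^m\sum_{r>\rho N}\big(2eC_h\delta^{1/2}\big)^r .
\end{equation}

The sum over the small sets is bounded pointwise by $\Sigma=(eh_*/\rho)^{\rho N}$. By (ii), removing the indicator from it costs at most $4\Sigma e^{-a\delta^2N}\|P\|_1$. By (i), what remains is $\E[P(\gamma)\sum_{|S|\leq\rho N}c_S]$, where $c_\emptyset=1$. If $\rho\leq\rho_0$, Lemma \ref{l:sum} and (\ref{eq:hyp}) show that this differs from $\E P(\gamma)$ by at most
$$
\eta\|P\|_1+\Sigma e^{-c_0N/2}\,3^m\|P\|_1 .
$$

Now choose $\delta$ so small that
$$
\rho\leq\rho_0,\qquad2eC_h\delta^{1/2}\leq e^{-1},\qquad\rho\log(eh_*/\rho)\leq\min(a\delta^2/2,\ c_0/4),
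$$
and small enough for Step 5. If $c$ is then small, (\ref{eq:high}) and the two errors containing $\Sigma$ are exponentially small multiples of $\|P\|_1$. This proves (\ref{eq:L1}). In particular $|\E\Lambda-1|\leq2\eta$.

\emph{Step 5: the tilt raises the energy.} Let $\Pb^*=\Lambda\Pb/\E\Lambda$.

In the gaussian case put $\sigma=\sign G$. For $0<\lambda<1/4$, by (iii),
$$
\E\big[\Lambda;\ |G-\sigma|^2>\eps^2N\big]\leq\sup_{|s^2-1|\leq\delta}\Big(\E\big[(1+h(sz))\,e^{\delta z^2+\lambda((|z|-1)^2-\eps^2)}\big]\Big)^N .
$$
For $\delta=0$ and $s=1$ the inner expectation is less than one for some $\lambda$, by Step 2. By dominated convergence, so is its supremum over $s$ when $\delta$ is small. Thus $|G-\sigma|\leq\eps\sqrt N$ with $\Pb^*$-probability tending to one.

The singular values of $X$ are independent of $(G,s)$, so the tilt does not change their law. In particular $\|X\|\leq2(\sqrt N+\sqrt K)$ with high probability. As $G$ lies in the range of $\Pi$, with $\Pb^*$-probability tending to one
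\begin{equation}\label{eq:plant}
|X^T\sigma|\geq|X^TG|-\|X\|\,|G-\sigma|\geq(1-4\eps)\sqrt N(\sqrt N+\sqrt K).
\end{equation}
The measure $\Pb^*$ is invariant under $X\mapsto XO$, $O\in O(K)$. Hence $X^T\sigma$ has a uniform direction, and its $\ell_1$ norm is $(\sqrt{2/\pi}+o(1))\sqrt K\,|X^T\sigma|$ in probability. We conclude that $M(X)\geq(1-5\eps)\Gamma$ with $\Pb^*$-probability tending to one. With $\eps=\eps_\alpha/10$ this exceeds (\ref{eq:refg}) by a multiple of $n^{3/2}$.

In the dichotomic case $M(\gamma)\geq\sqrt K\sum_i|Y_i|$, where $Y_i=K^{-1/2}\sum_j\gamma_{ij}\sign\theta_j$. Under $\Pb^*$ the vector $\theta$ is still uniform, so we may suppose that $\max_j|\theta_j|\to0$ and $K^{-1/2}\sum_j|\theta_j|\to\sqrt{2/\pi}$. Given such $\theta$, under $\Pb$ the pair $(G_1,Y_1)$ converges in law to a standard gaussian pair with correlation $\varrho=2/\pi$. Since $\E Y_1^2=1$,
$$
\E\big[|Y_1|(1+h(G_1))\mid\theta\big]\longrightarrow\E\big|\varrho\zeta+\sqrt{1-\varrho^2}z\big|\geq\mu(\varrho)-\eps,
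$$
where $\mu(\varrho)=\E|\varrho+\sqrt{1-\varrho^2}z|$. With $y=\varrho/\sqrt{1-\varrho^2}$ one finds
$$
\mu'(\varrho)=\Pb(|z|<y)-\sqrt{2/\pi}\,ye^{-y^2/2}>0,
$$
so that $\mu(2/\pi)>\mu(0)=\sqrt{2/\pi}$.

Under $\Pb^*$, given $\theta$ and $s$, the rows are i.i.d.\ with the bounded density $(1+h(sG_i))/(1+\bar h)$. For small $\delta$ this density is within $\eps$ of $1+h(G_i)$ in $L_2$. By Chebyshev's inequality, $M(\gamma)\geq(\mu(2/\pi)-3\eps)N\sqrt K$ with $\Pb^*$-probability tending to one. If $\eps$ and $K/N$ are below suitable absolute constants, this exceeds (\ref{eq:refd}) by a multiple of $n^{3/2}$.

\emph{Step 6: correction of the moments.} By (\ref{eq:L1}) and the Hahn Banach theorem, there is a function $\phi$ with $|\phi|\leq2\eta$ such that
$$
\E[P(\gamma)\Lambda]-\E P(\gamma)=\E[P(\gamma)\phi(\gamma)]
$$
for all $P$ of degree at most $m$. Let $\xi$ have the law of $\gamma$ under the probability measure
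$$
\frac{\Lambda+2\eta-\phi(\gamma)}{1+2\eta}\,\Pb .
$$
Then $\xi$ matches $\gamma$ exactly up to order $m$. This measure dominates $(1-4\eta)\Pb^*$, so the conclusions of Step 5 hold for $\xi$ with probability at least $1-5\eta$. We rename $\eta$, and the last assertion follows from (\ref{eq:AM}).
\end{proof}

\section{Further Remarks and Open Problems}

The proofs of Theorems \ref{t:pressure} and \ref{t:gibbs} use only the representation (\ref{eq:W}), so they apply equally to the SK model. They also reach the Hopfield Model, whose pressure is
$$
A^H(x)=\frac1N\log\sum_\sigma\exp\Big(\frac\beta{2N}|x^T\sigma|^2\Big).
$$
As expected in \cite{Ge}, this model is not universal among independent patterns: the gaussian and the $\pm1$ limits differ at small load and low temperature \cite{ABC}. With respect to joint gaussian moments, however, it behaves like the bipartite spin glass.

\begin{theorem}
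Let $\gamma$ be gaussian and $N/n\to\alpha\in(0,1)$. If $\xi$ matches $\gamma$ up to order $m$ and $m/n\to\infty$, then $A^H(\xi)-A^H(\gamma)\to0$ in probability for every $\beta$. On the other hand, there are $c,\beta_0>0$ and noises $\xi$ matching $\gamma$ up to order $cn$ such that $\Pb(A^H(\xi)\geq A^H(\gamma)+1)\geq9/10$ for all $\beta\geq\beta_0$ and large $n$.
\end{theorem}

\begin{proof}
The norm $\|x\|$ is at most twice the maximum of $9^n$ linear forms of unit length. Using their moments of order $2n$, we get $\Pb(\|\xi\|>20\sqrt n)\leq(9/50)^n$, and the same for $\gamma$.

Let $\sigma$ be uniform, and let $\tau$ be a standard gaussian vector of $\R^K$ conditioned on $|\tau|\leq(20\sqrt\beta+2)\sqrt n$. Define $W$ by (\ref{eq:W}), with $p$ the law of $\sqrt{\beta/N}\,\sigma\tau^T$. The ball has mass at least $3/4$ for every standard gaussian law whose center has norm at most $20\sqrt{\beta n}$. Completing the square, for $\|x\|\leq20\sqrt n$ we find
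$$
|NA^H(x)-N\log2-\log W(x)|\leq\log(4/3).
$$
The ball lies in the convex hull of at most $5^K$ points whose norm is twice its radius. Hence (\ref{eq:G}) and (\ref{eq:tail}) hold with $b=C\sqrt n$, and the formula in (\ref{eq:u}) gives $u=o(n)$. Taking $v=n^{3/4}$, both $\log W(\xi)$ and $\log W(\gamma)$ equal $\E\log W(\gamma)+o(n)$ in probability.

For the second assertion take the noise of Theorem \ref{t:lower}, with $\eps$ and $\eta$ small. By (\ref{eq:plant}), $\max_\sigma|\xi^T\sigma|\geq(1-4\eps)(N+\sqrt{NK})$ with probability close to one. The comparison of Step 1, with $\tau$ on the sphere of radius $\sqrt K$, and (\ref{eq:conc}) give instead
$$
\max_\sigma|\gamma^T\sigma|\leq\sqrt{2/\pi}\,N+\sqrt{NK}+o(n)
$$
with high probability. It remains to note that $A^H(x)$ is within $\log2$ of $\frac\beta{2N^2}\max_\sigma|x^T\sigma|^2$.
\end{proof}

Three questions remain open. For $m=Cn$ the bound of Theorem \ref{t:pressure} is exponentially small in $\sqrt C$, and we do not know whether the error vanishes in the limit for some finite $C$. We do not know whether the factor $\log^2n$ in Theorem \ref{t:gibbs} is needed. Finally, our planting for balanced parties relies on rotation invariance, and we have not proved Theorem \ref{t:lower} for dichotomic noise and arbitrary $\alpha$.

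\end{document}
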